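# The Cost of Not Knowing Which Sites Are Compatible: Minimax Rates for Target Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated estimators of a target average treatment effect borrow from source sites of which only an unknown subset shares the target's outcome regression. Their usual guarantee is an oracle property, proved for low-dimensional models and detectable biases. We determine the minimax risk, up to logarithmic factors, without either restriction. The target has $n$ records, each source has at least as many, the sources have $N$ in total, and the confounders define $d$ strata. An oracle who knows the compatible sites has error $n^{-1/2}+d/N$. If a fixed fraction of the sites, at most one half, is known to be compatible, the minimax error has the additional term $(1\wedge d/n)^{1/2}\{d/(nN)\}^{1/4}$. Anchoring on the target therefore matches the oracle at every $N$ only up to $d\approx n^{3/4}$. If the fraction exceeds one half, the additional term has a different form. It is negligible when each source has at least $d$ records, and the optimal rate is attained without target outcomes. The upper bounds use one round of communication, while the lower bounds allow all records to be pooled.

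## 1 Introduction

A hospital that wants a treatment effect for its own patients often has too few records to adjust for all confounders. Other hospitals can supply what is missing, provided that their outcomes depend on treatment and covariates in the same way. It is rarely known which hospitals qualify.

Two strategies are in use. The first anchors on the target. The FACE estimator of Han et al. (2021), extended by Han, Shen and Zubizarreta (2023), downweights sources that disagree with a target-only estimate. With root-$n$ nuisance estimates and fixed biases, it behaves as if the unbiased sources were known. The second strategy assumes that most sites agree and follows the majority (Guo et al., 2023). Han et al. (2021) leave open the efficiency bound when some sources are incompatible, the high-dimensional problem with such sources, and the case of a target that records no outcomes. We address these three questions at the level of minimax rates.

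Existing lower bounds concern different problems. Li and Luedtke (2023) give efficiency bounds when the aligned sources are known. Chen et al. (2025) and Meng and Li (2026) show that honest intervals cannot beat the target's parametric rate when every source may be biased. Chakraborty and Maity (2026) bound the cost of unknown source biases in estimating a parameter vector, using two-cluster configurations as we do. For one population with $d$ confounder strata, Zeng et al. (2024) prove the upper bound $n^{-1/2}+d/n$ and a lower bound within a logarithm of it. Tan and Syrgkanis (2026) close that gap. To our knowledge, the minimax rate with many strata and an unknown compatible subset has not been determined.

Our contributions are as follows. First, we find the rate when the target is the only means of deciding between groups of sources. It can be polynomially slower than the oracle rate, even with two sources. Second, we find the rate under a compatible majority, and show that the exponent jumps at one half. For example, take $d=n$ and $\sqrt n$ sources of size $n$. Up to logarithms, the minimax error is $n^{-1/2}$ if 51% of the sources are guaranteed to be compatible, and $n^{-3/8}$ if 50% are. Third, we attain both rates with no separation between compatible and incompatible sites. Fourth, we show that the cost of anchoring persists with continuous covariates.

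Several tools come from other fields. The search for groups whose subgroups agree is the resilience criterion of Steinhardt, Charikar and Valiant (2018); see also Qiao and Valiant (2018) and Canonne et al. (2023). Choosing from a short list with trusted data is the semi-verified learning of Charikar, Steinhardt and Valiant (2017). The radius $\{d/(nN)\}^{1/4}$ is familiar from likelihood-free testing (Gerber and Polyanskiy, 2024). Our lower bounds use moment matching over strata (Wu and Yang, 2016; Zeng et al., 2024), masking strata as in closeness testing (Chan et al., 2014), and nearly indistinguishable priors with large atoms, in the spirit of Kotekal and Gao (2025). The difficulty specific to our problem is that the relevant differences between sites are far smaller than the error of any estimate of the regression.

Section 2 gives the setting, Section 3 the estimators and Section 4 the results. Section 5 discusses limitations. Proofs are in the Supplementary Material.

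## 2 Setting and Notation

A record consists of a stratum $X\in[d]$, a treatment $A\in\{0,1\}$ and an outcome $Y\in[0,1]$. Site $0$ is the target and has $n$ records. Sites $1,\dots,K$ are sources with $n_1$ records each, and $N=Kn_1$. All records are independent, with law $P_k$ at site $k$. Write $p_x=P_0(X=x)$ and $m_k(a,x)=E_k(Y\mid A=a,X=x)$. Under consistency and ignorability at the target, the target average treatment effect (TATE) is
$$\Delta=\mu^{(1)}-\mu^{(0)},\qquad \mu^{(a)}=\sum_xp_x\,m_0(a,x).$$

**Assumption 1.** For a constant $\varepsilon\in(0,1/3]$, an unknown probability vector $q$, and all $a,x$:

(a) *Treatment overlap.* $P_0(X=x,A=a)\ge\varepsilon p_x$.

(b) *Site overlap.* $p_x\le q_x/\varepsilon$, and $\varepsilon q_x\le P_k(X=x,A=a)\le q_x/\varepsilon$ for all $k\ge1$.

(c) *Partial compatibility.* There is an unknown set $S^*$ of $s$ sources with $m_k=m_0$ for $k\in S^*$.

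**Remark 1.** Covariate laws and propensity scores may differ at every site. The regressions outside $S^*$ are arbitrary and may be arbitrarily close to $m_0$, so $s$ is only a lower bound on the number of compatible sources.

Let $\mathcal M(s)$ be the set of configurations satisfying Assumption 1, and define
$$\mathcal R(s)=\inf_{\hat\Delta}\ \sup_{\mathcal M(s)}\ \{E(\hat\Delta-\Delta)^2\}^{1/2}.$$
The infimum is over all functions of the pooled records.

**Assumption 2.** For constants $\kappa\in(0,1/4]$ and $C_0\ge1$, we have $s\ge\kappa K$, $n_1\ge n$ and $2\le d\le N\le n^{C_0}$.

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $(\varepsilon,\kappa,C_0)$.

## 3 Method

The sources are first compared with one another, which leaves a short list of groups. The target then selects a group and uses it to fill its own empty strata. We describe the estimator of $\mu=\mu^{(a)}$ for one arm $a$. The TATE estimator is the difference between the arms, clipped to $[-1,1]$.

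### 3.1 Step 1: Site Summaries

Each source forms nine disjoint folds with independent Poisson$(n_1/18)$ sizes. The target forms three with independent Poisson$(t)$ sizes, where $t=n/6$. If any site runs out of records, the output is $0$.

Each source sends the target its counts and outcome totals by fold, stratum and arm. For a set $S$ of sources, let $B_x^j(S)$ be the pooled number of records in fold $j$ with $(X,A)=(x,a)$. Let $f_x^j(S)$ be their mean outcome, or $0$ if there are none. Let $\hat p_x$ be the number of records with $X=x$ in target fold 3, divided by $t$.

### 3.2 Step 2: Grouping the Sources

Call a set of sources *large* if it has at least $g=\lceil\kappa^2K/2\rceil$ members. For large $S,S'$, put
$$Z_x^{ij}=\{B_x^i(S)\wedge B_x^j(S')\}^{1/2}\{f_x^i(S)-f_x^j(S')\},\qquad \hat D(S,S')=\sum_xZ_x^{12}Z_x^{34}.$$
The two factors are independent, so sampling noise does not bias this squared distance upward. The *discord* of $S$ is the maximum of $\hat D(S,S')$ over large $S'\subseteq S$.

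Examine the sets of size $s$ in increasing order of discord. Add a set to the list $\mathcal L$ if it shares fewer than $g$ members with each set already listed.

### 3.3 Step 3: Anchoring on the Target

Fix an order within each pair of distinct sets $S,S'\in\mathcal L$. Let $I_x$ indicate that $B_x^5(S),B_x^6(S),B_x^7(S'),B_x^8(S')$ are all positive. Summing over the arm-$a$ records of target fold 1, define
$$T(S,S')=\frac1t\sum_iI_{X_i}\Big[\{Y_i-f^5_{X_i}(S)\}\{Y_i-f^6_{X_i}(S)\}-\{Y_i-f^7_{X_i}(S')\}\{Y_i-f^8_{X_i}(S')\}\Big].$$
Set $T(S',S)=-T(S,S')$ and $T(S,S)=0$. Let $\hat S\in\mathcal L$ minimize $\max_{S'\in\mathcal L}T(S,S')$.

Let $\hat m_x$ be the mean outcome of the arm-$a$ records with $X=x$ in target fold 2. If there are none, let $\hat m_x=f_x^9(\hat S)$. The **anchored estimator** is
$$\hat\mu_A=\sum_x\hat p_x\hat m_x .$$

### 3.4 Using a Majority Instead

Suppose that $s\ge(1/2+\kappa)K$. Any two sets of size $s$ then have a large intersection, so $\mathcal L$ has one member. Put $\theta(S)=\sum_x\hat p_xf_x^9(S)$. The **majority estimator** is $\hat\mu_M=\theta(\tilde S)$, where $\tilde S$ is chosen as follows.

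1. If $\{d/(nn_1)\}^{1/2}\le\{d/(n_1N)\}^{1/4}$, then $\tilde S$ minimizes, over sets $S$ of size $s$, the maximum of $|\theta(S)-\theta(S')|$ over large $S'\subseteq S$.
2. Otherwise, $\tilde S$ is the member of $\mathcal L$.

This estimator uses neither treatments nor outcomes from the target.

## 4 Theoretical Guarantees

### 4.1 Minimax Rates

Define the oracle rate, the cost of anchoring and the cost of the majority rule by
$$\rho_O=\frac1{\sqrt n}+\frac dN,\qquad \rho_A=\Big(1\wedge\frac dn\Big)^{1/2}\Big(\frac d{nN}\Big)^{1/4},\qquad \rho_M=\Big(\frac d{nn_1}\Big)^{1/2}\wedge\Big(\frac d{n_1N}\Big)^{1/4}.$$

**Theorem 1.** *Let Assumption 2 hold.*

(a) *If $S^*$ is revealed, the minimax risk lies between $c\{n^{-1/2}+d/(N\log n)\}$ and $C\rho_O$.*

(b) *If $s\le K/2$, then*
$$\frac{\rho_O+\rho_A}{\log n}\lesssim\mathcal R(s)\lesssim\rho_O+\rho_A,$$
*and the anchored estimator attains the upper bound.*

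(c) *If $(1/2+\kappa)K\le s\le(1-\kappa)K$, then*
$$\frac{\rho_O+\rho_M}{\log^3n}\lesssim\mathcal R(s)\lesssim\rho_O+\rho_M,$$
*and the majority estimator attains the upper bound.*

Part (a) is a benchmark whose lower bound rests on Zeng et al. (2024). Parts (b) and (c) are the main results.

The two factors of $\rho_A$ have separate meanings. The target cannot tell which of two groups it belongs to when their regressions differ by less than $\{d/(nN)\}^{1/4}$ in root mean square. This ambiguity matters only on strata where the target has few records, and those strata have total probability of order at most $1\wedge d/n$.

**Proposition 1** (No negative transfer in rate). *Under Assumptions 1(a) and 2, the anchored estimator has root mean squared error at most $C(n^{-1/2}+d/n)$, whatever the source laws are.*

**Remark 2.** By Chebyshev's inequality, each upper bound in Theorem 1 gives a confidence interval of the same order that is honest over $\mathcal M(s)$. This includes configurations with undetectable biases. The upper bound in (b) also covers sources of unequal sizes, each at least $n$, when the compatible ones hold a fixed fraction of all source records. It suffices to cut each source into blocks of $n$ records.

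**Remark 3.** By (c), target outcomes improve the rate by at most a logarithmic factor when a majority is compatible. When $s\le K/2$ they are needed for identification, since two equally large groups can have different constant regressions.

### 4.2 Relative Efficiency

For $d\le n$,
$$\rho_A=\Big(\frac d{n^{3/4}}\Big)^{1/2}\Big(\frac dN\Big)^{1/4}\Big(\frac1{\sqrt n}\Big)^{3/4}\le\Big(\frac d{n^{3/4}}\Big)^{1/2}\rho_O,$$
and the two sides have the same order at $N\asymp d\sqrt n$. For $d>n$ and that $N$, we have $\rho_A\asymp n^{-3/8}$. Thus anchoring matches the oracle at every $N$ when $d\lesssim n^{3/4}$, and no estimator does so once $d$ exceeds $n^{3/4}$ by a polynomial factor. In contrast, $\rho_M\le n^{-1/2}$ whenever $d\le n_1$.

For sites of equal size $n$, Theorem 1 gives the number of sources needed for root-$n$ accuracy. The table ignores logarithms, and $\eta>0$ is fixed.

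| Prior knowledge | $n^{1/2}\le d\le n^{3/4}$ | $n^{3/4}\le d\le n$ | $d\ge n^{1+\eta}$ |
|---|---|---|---|
| The compatible sites are known | $d/\sqrt n$ | $d/\sqrt n$ | $d/\sqrt n$ |
| A majority is compatible | $d/\sqrt n$ | $d/\sqrt n$ | $d$ |
| A fixed fraction, at most half, is compatible | $d/\sqrt n$ | $d^3/n^2$ | $d$ |

### 4.3 Continuous Covariates

Let $X\in[0,1]^\nu$, and read Assumptions 1(a) and 1(b) as inequalities between measures, with $q$ an arbitrary probability measure. Suppose that $|m_0(a,x)-m_0(a,x')|\le\|x-x'\|_\infty^\gamma$. Constants may now also depend on $(\gamma,\nu)$.

**Corollary 1.** *Let $0<\gamma\le1\wedge(\nu/4)$, $\kappa K\le s\le K/2$, $n_1\ge n\ge2$ and $n^{(\nu+\gamma)/(3\gamma)}\le N\le n^{C_0}$. Up to a factor of order $\log^2n$, the minimax risk is*
$$n^{-1/2}+(nN)^{-\gamma/(4\gamma+\nu)}.$$

An oracle attains $n^{-1/2}+N^{-\gamma/(\gamma+\nu)}$ simply by binning. This is polynomially smaller when $N\asymp n^\beta$ with $(\nu+\gamma)/(3\gamma)<\beta<1+\nu/(2\gamma)$.

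## 5 Discussion

With few confounder strata, anchoring on the target, following a majority and knowing the compatible sites all give the same rate. With many strata they give three different rates. Since the lower bounds allow pooled records, better communication cannot remove these differences.

Several questions remain open. Our bounds leave logarithmic gaps, and we do not treat sources much smaller than the target or majorities with a vanishing margin. The estimators are designed to establish rates, and we have not evaluated them numerically. Their search over groups takes time exponential in $K$. Finally, sparse stratum tables can disclose individual records, so one-round communication is not in itself a privacy guarantee.

---

# Supplementary Material

Section S1 proves the upper bounds, Section S2 the lower bounds, and Section S3 Corollary 1.

## S1 Proofs of the Upper Bounds

### S1.1 Preliminaries

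Extend each sample to an infinite independent sequence. Some site needs more than its actual records with probability at most $(K+1)e^{-n/6}\lesssim1/n$. We may therefore analyze exact Poisson folds, whose data are independent across sites, folds and strata. Discard strata with $q_x=0$.

Fix an arm and write $m_x=m_0(a,x)$. For a large set $S$, the count $B_x^j(S)$ is Poisson with mean $w_x(S)\asymp Nq_x$. Given this count, the outcomes are independent with mean
$$\bar m_x(S)=\frac{\sum_{k\in S}P_k(X=x,A=a)\,m_k(a,x)}{\sum_{k\in S}P_k(X=x,A=a)}.$$
Put $e(S)=m-\bar m(S)$, and define
$$\|e\|^2=\sum_xq_x(1\wedge Nq_x)^3e_x^2,\qquad \|e\|_0^2=\sum_xp_x(1\wedge Nq_x)^4e_x^2\lesssim\|e\|^2 .$$

We use two elementary bounds. The strata with $Nq_x<1$ have target probability $O(d/N)$, and $p_xe^{-w_x(S)}\lesssim1/N$. Also $Ef_x^j(S)=\bar m_x(S)(1-e^{-w_x(S)})$. So for any $\alpha_x\in[0,1]$, the Cauchy–Schwarz inequality gives
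$$\sum_xp_x\alpha_x|m_x-Ef_x^j(S)|\lesssim\frac dN+\|e(S)\|_0\Big(\sum_xp_x\alpha_x^2\Big)^{1/2}.\tag{1}$$
Next, Hoeffding's inequality given the count shows that, for $0\le y\le1$,
$$P\{|f_x^j(S)-\bar m_x(S)|>y\}\le2Ee^{-2y^2B_x^j(S)}\le2e^{-w_x(S)y^2/2}.\tag{2}$$
Hence $f_x^j(S)-Ef_x^j(S)$ is sub-Gaussian with variance proxy $C/(Nq_x)$.

For use in Section S3, Sections S1.2 and S1.3 assume only that $|m_k-m_0|\le b$ for $k\in S^*$. Theorem 1 is the case $b=0$.

### S1.2 The List Contains a Good Group

**Lemma 1.** *The list has fewer than $\lceil2/\kappa\rceil$ members. One member $S^\circ$, determined by $S^*$ and folds 1–4, satisfies*
$$E\|e(S^\circ)\|^2\lesssim\Big(\frac d{n_1N}\Big)^{1/2}+\frac1{n_1}+b^2 .$$

*Proof.* Suppose that $l=\lceil2/\kappa\rceil$ sets were listed. Their union would have at least
$$l\{s-(l-1)(g-1)/2\}>l\kappa K/2\ge K$$
members, which is impossible.

Fix large sets $S,S'$ and a stratum $x$, and let $B,B'$ be the two independent counts in $Z_x^{12}$. Then
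$$EZ_x^{12}=\eta_x\{\bar m_x(S)-\bar m_x(S')\},\qquad \eta_x=E(B\wedge B')^{1/2}.$$
When $Nq_x$ is bounded, the inequalities $P(B\ge1)P(B'\ge1)\le\eta_x\le E(BB')$ give $\eta_x\asymp(Nq_x)^2$. When $Nq_x$ exceeds a large constant, Jensen's and Chebyshev's inequalities give $\eta_x\asymp(Nq_x)^{1/2}$. Therefore
$$D(S,S'):=E\hat D(S,S')\asymp N\|e(S)-e(S')\|^2.\tag{3}$$

Given the counts, $Z_x^{12}$ minus its conditional mean is sub-Gaussian with variance proxy $1/2$. A Poisson$(w)$ count satisfies $P(|\sqrt B-\sqrt w|\ge y)\le2e^{-y^2}$ by Chernoff's bound. So the conditional mean also has sub-Gaussian fluctuations of constant order. It follows that the variables $\xi_x=Z_x^{12}-EZ_x^{12}$ and $\xi_x'=Z_x^{34}-EZ_x^{34}$ are independent and sub-Gaussian with an absolute constant. Now
$$\hat D-D=\sum_x(EZ_x^{12})(\xi_x+\xi_x')+\sum_x\xi_x\xi_x' .$$
The first sum is sub-Gaussian, and Bernstein's inequality applies to the second. With probability at least $1-4e^{-y}$,
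$$|\hat D-D|\le C(\sqrt{Dy}+\sqrt{dy}+y)\le D/2+C'(\sqrt{dy}+y).$$
Let $\Xi$ be the maximum of $(|\hat D-D|-D/2)_+$ over the at most $4^K$ pairs. A union bound gives $E\Xi\lesssim\sqrt{dK}+K$.

By (3), the discord of $S^*$ is at most $\Xi+CNb^2$. Either $S^*$ is listed, or it has a large intersection with an earlier listed set. In both cases some $S^\circ\in\mathcal L$ has discord no greater than that of $S^*$, and $S^\circ\cap S^*$ is large. Thus $D(S^\circ,S^\circ\cap S^*)\lesssim\Xi+Nb^2$. Since $\|e(S^\circ\cap S^*)\|\le b$, (3) gives $\|e(S^\circ)\|^2\lesssim\Xi/N+b^2$. Take expectations and use $N=Kn_1$. ∎

### S1.3 Proof of the Upper Bound in Theorem 1(b), and of Proposition 1

**Lemma 2.** $E\|e(\hat S)\|_0^2\lesssim\{d/(nN)\}^{1/2}+1/n+b^2$.

*Proof.* Condition on source folds 1–4. Fix distinct $S,S'\in\mathcal L$ in their chosen order, and write $e=e(S)$ and $e'=e(S')$. In stratum $x$, let $r_1,\dots,r_4$ be $m_x$ minus each of the four source means in $T$. Given $I_x=1$, these are independent, with means $e_x,e_x,e_x',e_x'$ and variances $O\{1/(Nq_x)\}$. A summand of $T$ equals
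$$I_x\{(Y-m_x)(r_1+r_2-r_3-r_4)+r_1r_2-r_3r_4\}.$$
Hence
$$ET=\sum_x\omega_x(e_x^2-e_x'^2),\qquad \omega_x=P_0(X=x,A=a)P(I_x=1)\asymp p_x(1\wedge Nq_x)^4 .$$

Given the source data, $T$ is a compound Poisson sum, and its summands are bounded in absolute value by $2I_x\sum_j|r_j|$. Its expected conditional variance is therefore at most a constant times
$$\sigma^2(S,S'):=\frac{\|e\|_0^2+\|e'\|_0^2}n+\frac d{nN}.$$
The variance of its conditional mean is at most $2\sum_xp_x^2\{\mathrm{Var}(I_xr_1r_2)+\mathrm{Var}(I_xr_3r_4)\}$. With $v_x=\mathrm{Var}(r_1\mid I_x=1)$,
$$\mathrm{Var}(I_xr_1r_2)=P(I_x=1)\{2e_x^2v_x+v_x^2+P(I_x=0)e_x^4\}.$$
Both $p_xv_x$ and $p_xP(I_x=0)$ are $O(1/N)$. This part of the variance is thus $O\{(\|e\|_0^2+\|e'\|_0^2)/N+d/N^2\}$, and $\mathrm{Var}(T)\lesssim\sigma^2(S,S')$.

Let $U$ be the maximum of $|T-ET|/\sigma$ over the boundedly many pairs, so that $EU^2\lesssim1$. Put $\Theta=U^2/n+U\{d/(nN)\}^{1/2}$. By the arithmetic–geometric mean inequality and antisymmetry, all $S,S'\in\mathcal L$ satisfy
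$$c\|e(S)\|_0^2-C\|e(S')\|_0^2-C\Theta\le T(S,S')\le C\|e(S)\|_0^2+C\Theta .$$
The definition of $\hat S$ gives $T(\hat S,S^\circ)\le\max_{S'}T(S^\circ,S')$. Hence $\|e(\hat S)\|_0^2\lesssim\|e(S^\circ)\|_0^2+\Theta$. Apply Lemma 1 and $n_1\ge n$. ∎

Now condition on $\hat S$, which is independent of source fold 9 and target folds 2 and 3. Let $u_x=tP_0(X=x,A=a)\ge\varepsilon tp_x$. Since $\hat m_x\in[0,1]$, we have $\mathrm{Var}(\hat m_x)\le1/(2u_x)+e^{-u_x}\le2/u_x$. Therefore
$$\mathrm{Var}(\hat\mu_A)\le\sum_x\{p_x/t+p_x^2\,\mathrm{Var}(\hat m_x)\}\lesssim1/n .$$
The bias is $-\sum_xp_xe^{-u_x}\{m_x-Ef_x^9(\hat S)\}$, and $\sum_xp_xe^{-u_x}\lesssim1\wedge d/n$. These facts use no assumption on the source laws, so they prove Proposition 1.

Under Assumption 1(b), inequality (1) bounds the absolute bias by $C\{d/N+(1\wedge d/n)^{1/2}\|e(\hat S)\|_0\}$. Lemma 2 now gives
$$\{E(\hat\mu_A-\mu)^2\}^{1/2}\lesssim\rho_O+\rho_A+b.\tag{4}$$
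This proves the upper bound in (b). ∎

### S1.4 Proof of the Upper Bounds in Theorem 1(a) and (c)

For large $S\subseteq S^*$,
$$\theta(S)-\mu=\sum_x(\hat p_x-p_x)m_x-\sum_x\hat p_xm_xe^{-w_x(S)}+\sum_x\hat p_x\{f_x^9(S)-Ef_x^9(S)\}.$$
The first term does not depend on $S$. The second is bounded in absolute value by $\sum_x\hat p_xe^{-cNq_x}$ for every $S$. Both have root mean square $O(\rho_O)$. Given $\hat p$, the third term is sub-Gaussian by (2), with variance proxy $C\sum_x\hat p_x^2/(Nq_x)$. This proxy has expectation $O\{(1+d/n)/N\}$. Taking $S=S^*$ and using $d\le N$ proves (a).

Let $\Omega$ be the maximum of $|\theta(S)-\mu|$ over the at most $2^K$ large subsets of $S^*$. The sub-Gaussian maximal inequality gives
$$E\Omega^2\lesssim\rho_O^2+\frac{K(1+d/n)}N\lesssim\rho_O^2+\frac d{nn_1}.$$
In case 1 of Section 3.4, the criterion is at most $2\Omega$ at $S^*$, and hence at $\tilde S$. Since $\tilde S\cap S^*$ is large, $|\theta(\tilde S)-\mu|\le3\Omega$.

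In case 2, $\tilde S=S^\circ$. Given folds 1–4, (2) shows that $\theta(S^\circ)$ has variance at most $1/t+C\sum_xp_x^2/(Nq_x)\lesssim1/n$. By (1), its bias is $O\{d/N+\|e(S^\circ)\|_0\}$. Lemma 1 gives the error bound $C[\rho_O+\{d/(n_1N)\}^{1/4}]$. The two cases together prove (c). ∎

## S2 Proofs of the Lower Bounds

### S2.1 Proof of the Lower Bound in Theorem 1(a)

Let every source be compatible and reveal $S^*=[s]$. Take two strata with treatment effects $0$ and $1$, and fix the source laws. Comparing $p_1=1/2\pm c/\sqrt n$ gives the lower bound $cn^{-1/2}$. From now on we may assume that $n$ is large.

Theorem 2 of Zeng et al. (2024) states the following. For $M$ independent records with binary outcomes, $d\lesssim M\log M$ strata and propensity scores in $[\varepsilon,1-\varepsilon]$, the minimax mean squared error for $\mu^{(1)}$ is at least $c_\varepsilon[\{d/(M\log M)\}^2+1/M]$.

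Give all sites the same law, take $M=n+N$, and replace every control outcome by zero. Then $\Delta=\mu^{(1)}$, and Assumption 1 holds with $q=p$. This proves (a), and also the contribution of $\rho_O$ to (b) and (c). ∎

### S2.2 A Prior on Configurations

**Lemma 3.** *For every $J\ge2$ there are weights $c_z$ on a finite subset of $[1,J^2]$ such that $\sum_z|c_z|\le C$, $\sum_zc_z/z=1$, and $\sum_zc_zz^i=0$ for $0\le i\le J$.*

*Proof.* Use the $J+2$ nodes $\{1,4,\dots,J^2\}\cup\{2,3\}$, and put
$$c_z=z\prod_{z'\ne z}\frac{z'}{z'-z}.$$
Lagrange interpolation at zero gives both identities. For $z=j^2$, the product over the other square nodes has absolute value $2(J!)^2/\{(J-j)!(J+j)!\}\le2$. Thus $|c_{j^2}|\le12j^2/|(j^2-2)(j^2-3)|$, which is summable. For $z\in\{2,3\}$, the product $\prod_ji_j$ with $i_j=j^2/|j^2-z|$ converges, so $|c_z|\le C$. ∎

Set
$$J=\lceil4C_0\log_2n\rceil,\qquad u_0=1\wedge\frac nd,\qquad \tau=\frac{u_0}{2J^2},\qquad \lambda=\frac{n_1u_0}{2n},\qquad W=K\lambda=\frac{Nu_0}{2n},$$
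and fix an amplitude $h\in(0,1]$. Independently for each $x<d$, draw a node $z$ with probability proportional to $|c_z|e^{2\tau z}$, and let $\iota$ be the sign of $c_z$. Then let $(u_x,v_x,\delta_x)$ be one of the following three triples, each with probability $1/3$:
$$(u_0,\ u_0,\ 0),\qquad \big(\tau z,\ \tau(z+1),\ h\iota/z\big),\qquad (0,\ 0,\ -h\iota/z).$$
The second type moves the TATE, the first masks it, and the third makes $E\delta_x=0$. For $x=d$, use $(n,n,0)$.

Give site $k$ a label $\sigma_k\in[-1,1]$. Outcomes are binary, with
$$m_k(1,x)=(1+\sigma_k\delta_x)/2,\qquad m_k(0,x)=0 .$$
A source with $\sigma_k=\sigma_0$ is compatible.

At the target, treated and control records in stratum $x$ have intensities $u_x$ and $v_x$. The total intensity $\Lambda$ lies in $[2n,4n]$. At each source, both arms have intensity $\lambda$ in each stratum $x<d$. Stratum $d$ receives, equally in the two arms, the intensity needed for a total of $2n_1$. Normalizing the intensities defines $P_0,\dots,P_K$. Assumptions 1(a) and 1(b) hold, with $q_x=u_0/(2n)$ for $x<d$ and $q_d\ge1/2$.

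The TATE is
$$\Delta=\frac12+\frac{\sigma_0}{2\Lambda}\sum_{x<d}(u_x+v_x)\delta_x .$$
Each summand is bounded in absolute value by $3\tau h$ and has mean
$$\frac{\tau h}3\cdot\frac{\sum_zc_ze^{2\tau z}(2+1/z)}{\sum_z|c_z|e^{2\tau z}} .$$
Since $2\tau z\le1$, the function $e^{2\tau z}(2+1/z)-1/z$ is within $O(1/J!)$ of a polynomial of degree $J$ on the nodes. By Lemma 3, the numerator is $1+o(1)$ and the denominator is bounded. So if $\sigma_0=\pm\zeta$ and $d\to\infty$, then with probability tending to one,
$$\pm(\Delta-1/2)\ge\Gamma:=c\,\zeta\,d\tau h/n.\tag{5}$$

We will construct two priors, with $\sigma_0=\zeta$ and $\sigma_0=-\zeta$. Each will give probability at least $0.95$ to $\mathcal M(s)$. When the sites observe Poisson counts with the above intensities, the two mixtures will be within $1/4+o(1)$ in total variation.

These properties imply $\mathcal R(s)\gtrsim\Gamma$. Indeed, the actual samples can be drawn from the Poisson samples, except with probability $(K+1)e^{-n/4}=o(1)$. Any estimator therefore falls on the wrong side of $1/2$ with probability at least $1/4$ under one of the priors. The prior probability of leaving $\mathcal M(s)$ or violating (5) is at most $0.1$. So at some point of $\mathcal M(s)$, the error is at least $\Gamma$ with probability at least $0.15$.

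### S2.3 The Target's Label Cannot Be Recovered

**Lemma 4.** *There is a constant $c_1\in(0,1/2]$ with the following property. Suppose that*
$$Wh^2\le1,\qquad \tau h^2\le c_1\{n/(dN)\}^{1/2}.\tag{6}$$
*Then, for large $n$, any fixed source labels and any $\zeta\in[0,1]$, the Poisson mixtures with $\sigma_0=\pm\zeta$ are within $1/4$ in total variation.*

*Proof.* Strata are independent, so consider one stratum $x<d$. Let $\ell_\delta$ be the likelihood ratio of its source counts relative to $\delta=0$, and let $\|\cdot\|_2$ be the $L^2$ norm under $\delta=0$. A direct Poisson calculation gives
$$\langle\ell_\delta,\ell_{\delta'}\rangle=\exp\Big(\lambda\delta\delta'\sum_{k\ge1}\sigma_k^2\Big),\qquad \|\ell_\delta-1\|_2^2\le2Wh^2.\tag{7}$$

Let $y=(y_1,y_2,y_3)$ count the target's treated successes, treated failures and controls. Write $i=y_1+y_2+y_3$ and $y!=y_1!y_2!y_3!$. Given $(u,v,\delta)$, the probability of $y$ is
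$$\phi_\pm(y)=\frac{e^{-u-v}}{y!}\Big(\frac{u\pm\zeta u\delta}2\Big)^{y_1}\Big(\frac{u\mp\zeta u\delta}2\Big)^{y_2}v^{y_3}.$$
The mixture densities are $E\{\phi_\pm(y)\ell_\delta\}$, where $E$ averages over the prior. The first type of stratum alone gives
$$E\{\phi_\pm(y)\ell_\delta\}\ge\frac{e^{-2}(u_0/2)^i}{3\,y!}.\tag{8}$$
Put $\psi=\phi_+-\phi_-$. Since $\ell_\delta-1$ is orthogonal to constants, (7) gives
$$\|E\{\psi(y)\ell_\delta\}\|_2^2\le\{E\psi(y)\}^2+2Wh^2\sup|\psi(y)|^2,\tag{9}$$
where the supremum is over the support of the prior.

The difference $\psi$ vanishes except for the second type. There $u\delta=\iota\beta$ with $\beta=\tau h$, and $u,v,\beta\le u_0$. Expand $\phi_\pm$ into at most $2^i$ monomials in $\beta$. Only odd powers survive in $\psi$, so $\psi(0)=0$ and
$$|\psi(y)|\le2^{i+1}\beta u_0^{i-1}/y! .$$
The term linear in $\beta$ is $\iota e^{-2\tau z}$ times a polynomial in $z$ of degree at most $i-1$. By Lemma 3 and the choice of the prior, its mean is zero for $i\le J+1$. Hence $E\psi(y)=0$ for $i\le2$, and
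$$|E\psi(y)|\le2^{i+1}\beta^3u_0^{i-3}/y!\qquad(3\le i\le J+1).$$

Divide (9) by (8) and sum over $y$. The sum of $1/y!$ over all $y$ with total $i$ is $3^i/i!$. The chi-squared divergence for the stratum is therefore at most a constant times
$$\frac{Wh^2\beta^2}{u_0^2}\sum_{i\ge1}\frac{(24u_0)^i}{i!}+\frac{\beta^6}{u_0^6}\sum_{i\ge3}\frac{(24u_0)^i}{i!}+\sum_{i>J}\frac{24^i}{i!}\ \lesssim\ \frac Nn(\tau h^2)^2+(\tau h^2)^3+2^{-J}.$$
By (6) and $N\ge n$, this is $O(c_1^2/d+2^{-J})$. The divergence over all strata is at most $\exp\{Cc_1^2+o(1)\}-1$. Choosing $c_1$ small completes the proof. ∎

### S2.4 Proof of the Lower Bound in Theorem 1(b)

If $N>nd/J^4$, then $\rho_A/J\le n^{-1/2}$ and Section S2.1 suffices. Otherwise $d\ge J^4\to\infty$.

Give $s$ sources the label $1$ and the remaining $K-s\ge s$ sources the label $-1$. Both choices $\sigma_0=\pm1$ then lie in $\mathcal M(s)$. Define $h$ by $\tau h^2=c_1\{n/(dN)\}^{1/2}$. Then
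$$Wh^2=c_1J^2\{N/(nd)\}^{1/2}\le c_1 .$$
Since $W\ge1/2$, this also gives $h\le1$. Lemma 4 and (5), with $\zeta=1$, yield
$$\mathcal R(s)\gtrsim\frac{d\tau h}n=\Big(\frac{d\tau}n\Big)^{1/2}\Big(\frac{d\tau h^2}n\Big)^{1/2}\asymp\frac{\rho_A}J .\qquad∎$$

### S2.5 Proof of the Lower Bound in Theorem 1(c)

If $d\le n_1$ or $K\ge d$, then $\rho_M\le n^{-1/2}$ and Section S2.1 suffices. Assume that $d>n_1$ and $K<d$. Then $u_0=n/d$, $\lambda=n_1/(2d)$ and $W=N/(2d)$. Take $h=\sqrt{c_1}\,\rho_M\le1$. Condition (6) holds, because $Wh^2\le(K/d)^{1/2}$ and $\tau h^2\le c_1(n/d)\{d/(nN)\}^{1/2}$.

Most sources must now change label together with the target. We hide this change by randomizing the remaining labels.

*The label distributions.* Let $\zeta=\kappa/(40J)$. By Bernstein's inequality for polynomials, every polynomial $R$ of degree at most $J$ satisfies
$$|R(\zeta)-R(-\zeta)|\le4\zeta J\sup_{[-1,1]}|R| .$$
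By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $H=H^+-H^-$ on $[-1,1]$. Its two parts have equal mass, at most $2\zeta J$.

Let $G_+$ be the normalized sum of $H^-$ and a unit mass at $\zeta$. Let $G_-$ be the normalized sum of $H^+$ and a unit mass at $-\zeta$. These laws have the same first $J$ moments, and $G_\pm(\{\pm\zeta\})\ge1-\kappa/20$.

Under the two priors, set $\sigma_0=\pm\zeta$ and draw the source labels independently from $G_\pm$. By Markov's inequality, at least $(1-\kappa)K\ge s$ sources are compatible with probability at least $0.95$.

*Changing one source at a time.* Keep $\sigma_0=\zeta$, and change the label laws from $G_+$ to $G_-$ one source at a time. At the step for source $k$, condition on all other labels and let $O=(O_x)$ denote all other sites' data. The law of $O$ is unaffected by this step.

Let $\delta,\delta'$ be independent draws from the posterior given $O$, and put $V=\lambda\sum_{x<d}\delta_x\delta_x'$. Let $L_\pm$ be the two conditional likelihood ratios of site $k$'s data given $O$, relative to $\delta=0$. The calculation in (7) and the matching moments give
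$$E\|L_+-L_-\|_2^2=\sum_{j>J}\Big\{\int\sigma^j\,d(G_+-G_-)\Big\}^2\frac{EV^j}{j!}\le4\cdot2^{-J}Ee^{2|V|}.\tag{10}$$

The prior and the likelihood both factor over strata. So the pairs $(\delta_x,\delta_x')$ are independent across $x$, and $E(\delta_x\delta_x')=E\{E(\delta_x\mid O_x)^2\}$. We bound this quantity by splitting on the target count $y$.

The event $y\ne0$ contributes at most $2u_0h^2$. By (8), the event $y=0$ contributes at most $C\|E\{\delta\phi_+(0)\ell_\delta\}\|_2^2$, where $\ell_\delta$ now omits source $k$. Since $E\delta=0$ and $|\phi_+(0)-1|\le2u_0$, (7) bounds this contribution by $Ch^2(u_0^2+Wh^2)$. Therefore
$$0\le EV\lesssim d\lambda h^2(u_0+Wh^2)\lesssim\frac{nn_1h^2}d+\frac{n_1Nh^4}d\lesssim1 .$$
The last step uses the two terms in the definition of $\rho_M$. Also $d\lambda^2h^4\le n_1/N\le1$, so Hoeffding's lemma gives $Ee^{2|V|}\lesssim1$.

By (10), each step changes the law of the data by $O(2^{-J/2})$ in total variation. The $K$ steps together change it by $o(1)$. Finally, change $\sigma_0$ to $-\zeta$. By Lemma 4, applied conditionally on the source labels, this costs at most $1/4$. Section S2.2 now gives
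$$\mathcal R(s)\gtrsim\zeta\,d\tau h/n\asymp\rho_M/J^3 .\qquad∎$$

## S3 Proof of Corollary 1

We may assume that $n$ is large. Partition $[0,1]^\nu$ into $d=\lfloor(nN)^{1/(4\gamma+\nu)}\rfloor^\nu$ equal cubes, and put $b=d^{-\gamma/\nu}$. Then
$$\{d/(nN)\}^{1/4}\le b\lesssim\{d/(nN)\}^{1/4}\asymp(nN)^{-\gamma/(4\gamma+\nu)}.$$
The lower bound on $N$ gives $d/N\le b$, and $\gamma\le\nu/4$ gives $d\gtrsim n$.

For the upper bound, replace $X$ by its cube. The overlap conditions are preserved. The binned regression of a compatible source is within $b$ of the target's, and the binned TATE is within $2b$ of $\Delta$. Inequality (4) gives the error bound $C(n^{-1/2}+b)$.

For the lower bound, the two-point argument of Section S2.1, placed on two corners of the cube, gives $cn^{-1/2}$. This suffices if $N>nd$, since then $b\lesssim n^{-1/2}$.

Otherwise, place the prior of Section S2.2 on the cube centres. Use the labels of Section S2.4 and $h=\sqrt{c_1}\{d/(nN)\}^{1/4}$. The bounds $\tau\le n/d$ and $W\le N/d$ verify (6). The regression values differ by at most $h\le b$, and the centres are at least $d^{-1/\nu}$ apart. Each regression therefore extends to a $[0,1]$-valued function satisfying the Hölder condition. Lemma 4 and (5) give the lower bound $c\,d\tau h/n\asymp b/\log^2n$. ∎
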